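# Strategy size versus accuracy for min-max multicriterion routing in stochastic time-dependent networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stochastic time-dependent networks with horizon $I$, where travel time and $q$ nonnegative costs are each measured by their maximum possible value. Fix $q$, an integer $1\le a\le q$ and $0<\varepsilon\le 1/q$. We show that $\Theta(I^{\lceil q/a\rceil-1})$ labels per node and time are sufficient, and in the worst case necessary, to approximate a history-adaptive strategy within a factor $a+\varepsilon$. Time-adaptive strategies guarantee the factor $q$, and $o(I)$ labels guarantee no smaller constant, even for a weighted sum of the criteria. For expected values, by contrast, history is known to be useless for weighted sums. We show that this property is unstable. If random travel times are two-valued, with probabilities known only to within $\delta$ of $1/2$, and each criterion is measured by its largest expected value, the worst-case loss of time-adaptive strategies is exactly $q+1$ for every $0<\delta<1/2$.

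**Keywords:** Multiple objective programming, stochastic time-dependent networks, min-max criteria, history-adaptive strategies, memory lower bounds.

## 1 Introduction

A traveller in a *stochastic time-dependent* (*STD*) network faces random travel times whose distributions vary with the departure time. Since the work of Hall [7], the usual solution concept has been the *time-adaptive strategy* (TAS), which selects the next arc from the current node and time. For problems with several criteria, Opasanon and Miller-Hooks [11] let the selection depend on earlier arrival times too. This gives a *history-adaptive strategy* (HAS).

Pretolani, Nielsen, Andersen and Ehrgott [13] compare the two models when the criteria are expected values. They show that a HAS may be exponentially larger than a TAS, and that nevertheless both models have the same extreme nondominated points [13, Theorem 3]. They suggest that stochastic dependency is what one needs in order to leave the convex hull of the time-adaptive solutions. They also mention the other standard way of evaluating a strategy, by *maximum possible* values [10, 12], but do not compare the models under it.

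In this paper we determine how far their theorem extends to these *min-max* criteria, and how much history must be stored where it fails. With travel time and $q$ nonnegative costs, the theorem survives for $q=1$, and otherwise fails by a factor of exactly $q$ in the worst case. Our main result concerns the strategies between the two models. For fixed $q$ and $1\le\alpha<q$, guaranteeing a factor $\alpha$ over a horizon $I$ requires $\Omega(I^{\lceil q/\alpha\rceil-1})$ labels at some node and time. The exponent is optimal whenever $\alpha$ is slightly above an integer. We also return to expected values, and show that an arbitrarily small imprecision in the probabilities raises the worst-case loss of a TAS from $1$ to $q+1$. All our networks have independent travel times.

The closest earlier results come from games and streaming algorithms. Min-max routing is a multi-weighted reachability game. Brihaye and Goeminne [3] show that such games require memory, and compute their Pareto frontier in pseudo-polynomial time for fixed dimension. Chatterjee, Randour and Raskin [4] give exponential memory bounds for winning multi-dimensional energy games. These results concern exact objectives, whereas our lower bounds hold for every factor below $q$. Wang [14], building on [1], proves that approximately counting $q$ letters in a word of length $K$ takes $\Omega(K^{q-1})$ states, for fixed $q$. Our Lemma 2 develops his argument to cover the intermediate powers of $K$. Ganguly and Ghosh [6] show by example that Markov policies can be suboptimal in constrained decision processes with imprecise probabilities; Theorem 3 below gives the exact worst-case factor in our setting. Our upper bounds use standard tools, namely weighted sums [2], rounded budgets [9] and robust dynamic programming [8]. The contribution lies in the lower bounds.

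Section 2 gives the definitions and a running example. Section 3 proves the bounds, and Section 4 discusses what they imply for algorithms. Section 5 lists the results and what remains open. Appendix A treats imprecise probabilities, and Appendix B treats a number of criteria that grows with the input.

## 2 STD networks, strategies, and width

An STD network consists of a directed graph, an origin $o$, a destination $d\ne o$ and a horizon $[0,I]$. Each arc and integer departure time has a set of possible travel times. These are positive integers, occur with positive probability, and lead to arrival by time $I$. An empty set means that the arc is closed at that time. The traveller leaves $o$ at time $0$ and cannot wait.

There are $r=q+1\ge2$ criteria. Criterion $0$ is travel time, and criteria $1,\dots,q$ are costs. We use the *time-expanded hypergraph* [12], which has a node $u_t$ for each node $u$ and time $t$. An open arc and a departure time define a *hyperarc* $e$, with a set $A(e)$ of possible arrival nodes and with costs $c^1(e),\dots,c^q(e)\ge0$.

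A *history* is the sequence of hypergraph nodes visited so far. A HAS assigns a hyperarc to every history that it can generate, until $d$ is reached. It must reach $d$ whatever the travel times are. Its complete histories are called *routes*. We write $C_0$ for the arrival time of a route and $C_k$ for its total cost $k$. The *label* $\lambda(S)$ of a strategy $S$ is given by

$$\lambda_k(S)=\max\{C_k(\rho):\ \rho \text{ is a route of } S\},\qquad 0\le k\le q.$$

Different criteria may attain their maxima on different routes. We put $|\lambda|=\lambda_1+\dots+\lambda_q$.

**Example 1** Let $q=2$. A *step* with prices $(y_1,y_2)$ is a pair of consecutive arcs. The first has travel time $k\in\{1,2\}$. The second then has travel time $3-k$ and adds $y_k$ to cost $k$. Steps start at multiples of $3$, so the second arc can read $k$ from its own departure time.

Join $o$ to a node $u$ by a step with prices $(1,1)$. Join $u$ to $d$ by three parallel steps, with prices $(1,0)$, $(0,1)$ and $(1,1)$. Node $u$ is always reached at time $3$. Hence there are three TAS, with labels $[6,2,1]$, $[6,1,2]$ and $[6,2,2]$. □

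Labelling algorithms store a HAS by splitting hypergraph nodes into *copies*, one for each label that the strategy uses there [11, 13]. Each copy, except at the destination, holds a hyperarc $e$ and a pointer to one copy of every node in $A(e)$. The traveller starts at a copy of $o_0$ and follows the pointers. The *width* of a strategy is the least $m$ for which it can be stored with at most $m$ copies of each hypergraph node.

A TAS is a strategy of width one. More generally, a traveller who knows the current node and time, and has $m$ memory states, follows a strategy of width at most $m$.

Let $\mathcal Y_T$ and $\mathcal Y_H$ be the sets of TAS and HAS labels. As in [13], write $\mathcal Y^{\geqq}=\operatorname{conv}(\mathcal Y)+\mathbb R^r_+$. Theorem 3 of [13] states that $\mathcal Y_H^{\geqq}=\mathcal Y_T^{\geqq}$ when labels are defined by expected values.

**Example 1 (continued)** Use two copies of $u_3$ to record which cost was charged in the first step. Then take the step in which that cost has price zero. This strategy has width two and label $[6,1,1]$. Every point of $\mathcal Y_T^{\geqq}$ has $|\lambda|\ge3$, so the label lies outside $\mathcal Y_T^{\geqq}$. The same use of memory appears in [3, Example 2.7]. □

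We say that $S'$ *$\alpha$-approximates* $S$ if $\lambda(S')\le\alpha\lambda(S)$ componentwise. Let $M_q(\alpha,I)$ be the least $m$ such that, in every network with $q$ costs and horizon $[0,I]$, each HAS is $\alpha$-approximated by a strategy of width at most $m$. We set $M_q(\alpha,I)=\infty$ if there is no such $m$.

## 3 Properties of strategies with few labels

We begin with what a given width can achieve. The costs are merged into groups. One group is optimized, and each of the others is followed with a rounded counter. Travel time needs no counter, since the clock records it.

**Theorem 1** *Let $1\le a\le q$ be an integer and $\varepsilon>0$. For each HAS $S$ there is a strategy $S'$ of width at most*

$$(1+aI/\varepsilon)^{\lceil q/a\rceil-1}$$

*with $\lambda_0(S')\le\lambda_0(S)$ and $\lambda_k(S')\le(a+\varepsilon)\lambda_k(S)$ for $k\ge1$. If $a=q$, then $S'$ is a TAS and $a+\varepsilon$ can be replaced by $q$.*

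**Proof** Put $b=\lambda(S)$. Delete every hyperarc that has an arrival time above $b_0$, or a positive cost $k$ with $b_k=0$. The strategy $S$ uses none of these.

Partition the costs into $n=\lceil q/a\rceil$ groups $P_1,\dots,P_n$ of size at most $a$, and define

$$g_i(e)=\sum_{k\in P_i,\ b_k>0}c^k(e)/b_k .$$

Each $g_i$ sums to at most $a$ along each route of $S$. For $i\ge2$ let $\hat g_i(e)=\lfloor Ig_i(e)/\varepsilon\rfloor$. This sums to at most $B=\lfloor aI/\varepsilon\rfloor$ along each route of $S$.

For a hypergraph node $v$ and $x\in\{0,\dots,B\}^{n-1}$, let $V(v,x)=0$ if $v$ is a destination node. Otherwise let

$$V(v,x)=\min_e\Big[g_1(e)+\max_{v'\in A(e)}V\big(v',x+\hat g(e)\big)\Big].$$

The minimum is over the hyperarcs leaving $v$ for which no component of $x+\hat g(e)$ exceeds $B$, and it is $\infty$ if there are none. Backward induction over the histories of $S$ gives $V(o_0,0)\le a$.

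Take the pairs $(v,x)$ with finite value as copies, and give each a minimizing hyperarc. The resulting strategy $S'$ has width at most $(B+1)^{n-1}$ and arrives by time $b_0$. On each of its routes, $g_1$ sums to at most $a$. A route has at most $I$ arcs, so each other $g_i$ sums to at most $(\varepsilon/I)(B+I)\le a+\varepsilon$. The bounds on the individual costs follow by nonnegativity. If $a=q$, there is a single group and no rounding. ■

For the lower bound we define a series-parallel network $\mathcal D(q,L,K)$, where $q\ge2$ and $L,K$ are positive integers.

- A *step* with prices $y\in\{0,\dots,L\}^q$ consists of two arcs. The travel time $k$ of the first is uniform on $\{1,\dots,q\}$. The second, when entered at a time congruent to $k$ modulo $q+1$, has travel time $q+1-k$ and adds $y_k$ to cost $k$. We say that $k$ is *hit*. There are no other costs.
- A *corridor* with prices $y$ is a path of $K$ steps, all with prices $y$.
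- There are junctions $o=u^{qL},u^{qL-1},\dots,u^0=d$. *Block* $s$ joins $u^s$ to $u^{s-1}$ by parallel corridors, one for each $y\in\{0,\dots,L\}^q$ with $y_1+\dots+y_q\ge s$.

Each endpoint of a step is reached at a single time, and every route takes time $q(q+1)LK$. Example 1 is $\mathcal D(2,1,1)$. The use of a second arc to erase a random travel time from the clock is taken from [13, Appendix B]. The choice of prices resembles the online load balancing game of [5].

A traveller who counts hits can lower the price of the costs that have been hit often.

**Lemma 1** *In $\mathcal D(q,L,K)$ there is a HAS $S^*$ with $\lambda_k(S^*)\le KL(L+3)/2$ for each $k\ge1$.*

**Proof** On reaching $u^s$, let $n_k$ be the number of times that $k$ has been hit. Choose the corridor with

$$y_k=\max\{0,\ L-\lfloor n_k/K\rfloor\}.$$

Since $\sum_k n_k=K(qL-s)$, we have $\sum_k y_k\ge qL-\sum_k n_k/K=s$. So this corridor exists.

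Fix a route and a cost $k$, and number the hits of $k$ as $i=0,1,2,\dots$ At the start of the block containing hit $i$ we have $n_k>i-K$. The price of that hit is therefore at most $\max\{0,L+1-\lfloor i/K\rfloor\}$, and it is also at most $L$. The total is at most $K\big(L+L+(L-1)+\dots+1\big)=KL(L+3)/2$. ■

A narrow strategy cannot keep these counts inside a corridor. To make this precise, define a *diagram* of length $K$ and width $m$ to be a graph with layers $0,\dots,K$, each having at most $m$ vertices. Layer $0$ consists of a root, from which all vertices are reachable. Each vertex outside the last layer has one edge into the next layer for each letter $1,\dots,q$.

**Lemma 2** *Let $j$ and $R$ be positive integers with $j<q$ and $R^{j+1}>2^qmK$. Every diagram of length $K$ and width $m$ has a vertex $\sigma$ in its last layer with the following property: for each letter $k$, some path from the root to $\sigma$ contains $k$ at least $K/j-R$ times.*

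**Proof** Let $F_k(\sigma)$ be the largest number of letters $k$ on a path from the root to $\sigma$. No $F_k$ decreases along an edge, and $F_k$ grows by at least one along an edge with letter $k$. Put $n=\lfloor K/j\rfloor$. For $\sigma$ in layer $ij$, where $0\le i\le n$, define the integer vector $D(\sigma)$ by

$$D_k(\sigma)=i-F_k(\sigma).$$

For a given $\sigma$, at most $\binom q{j+1}R^{q-j-1}$ vectors in $\{0,\dots,R-1\}^q$ agree with $D(\sigma)$ in more than $j$ coordinates. Layers $0,j,\dots,(n-1)j$ contain at most $mK$ vertices, and $2^qmKR^{q-j-1}<R^q$. Hence some $z\in\{0,\dots,R-1\}^q$ agrees with $D(\sigma)$ in at most $j$ coordinates, for every $\sigma$ in these layers.

We construct vertices $\sigma_i$ in layer $ij$ with $D(\sigma_i)\le z$. The root serves as $\sigma_0$. Given $\sigma_i$ with $i<n$, let

$$J=\{k:\ D_k(\sigma_i)=z_k\}.$$

By the choice of $z$ we have $|J|\le j$. Follow from $\sigma_i$ a word of length $j$ that contains every letter in $J$, and call the endpoint $\sigma_{i+1}$. For $k\in J$ the value $F_k$ grows by at least one, so $D_k$ does not grow. For $k\notin J$ we had $D_k\le z_k-1$, and $D_k$ grows by at most one. Thus $D(\sigma_{i+1})\le z$.

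At the end, $F_k(\sigma_n)\ge n-R+1>K/j-R$ for all $k$. Any vertex of the last layer reachable from $\sigma_n$ has the required property. ■

The letter counts on any single path add up to $K$. Lemma 2 says that, at width $o(K^j)$, the largest counts compatible with some final vertex add up to nearly $qK/j$. Attaching extreme counts to vertices is the method of [1, 14], and for $q=2$ the lemma is Wang's bound up to constants. We need all values of $j$, and we need the counts of all letters to be large at one vertex, so that the blocks can be chained.

**Theorem 2** *Fix $q\ge2$ and $1\le\alpha<q$, and let $j=\lceil q/\alpha\rceil-1$. There is a constant $c>0$ such that, for all large $I$, some series-parallel network with horizon $[0,I]$ has a HAS $S^*$ for which*

$$|\lambda(S)|>\alpha\,|\lambda(S^*)|$$

*holds for every strategy $S$ of width at most $cI^j$. In particular, $M_q(\alpha,I)=\Omega(I^{\lceil q/\alpha\rceil-1})$.*

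**Proof** We have $1\le j<q$ and $q/j>\alpha$. Choose $0<\eta<1$ and a positive integer $L$ with

$$(1-\eta)\,\frac qj\cdot\frac{L}{L+3}>\alpha. \tag{1}$$

Use $\mathcal D(q,L,K)$ with $K=\lfloor I/(q(q+1)L)\rfloor$, where $I$ is so large that $K\ge2j/\eta$. Let $S$ have width

$$m\le2^{-q}\Big(\frac{\eta}{2j}\Big)^{j+1}K^j .$$

The right-hand side is at least $cI^j$ for a constant $c>0$ depending only on $q$ and $\alpha$. The integer $R=\lfloor\eta K/(2j)\rfloor+1$ satisfies $R^{j+1}>2^qmK$ and $R\le\eta K/j$.

We select one copy $\sigma^s$ at each junction $u^s$, starting with the initial copy $\sigma^{qL}$. Suppose that $\sigma^s$ has been selected and $s\ge1$. Its hyperarc determines a corridor, with prices $y^s$. Consider the copies reachable from $\sigma^s$ at the step endpoints of this corridor. Each endpoint is reached at a single time, so these copies form a diagram of length $K$ and width $m$, whose letters are the hits. Let $\sigma^{s-1}$ be the vertex given by Lemma 2. For each $k$, some sequence of travel times leads from $\sigma^s$ to $\sigma^{s-1}$ and hits $k$ at least $(1-\eta)K/j$ times.

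The selected copies do not depend on $k$. For fixed $k$, the sequences just found can be concatenated into a route of $S$. Therefore

$$\lambda_k(S)\ge(1-\eta)\frac Kj\sum_{s=1}^{qL}y_k^s .$$

Summing over $k$ and using $\sum_k y_k^s\ge s$, we get

$$|\lambda(S)|\ge(1-\eta)\frac Kj\cdot\frac{q^2L^2}{2}.$$

By Lemma 1, $|\lambda(S^*)|\le qKL(L+3)/2$. The claim follows from (1). ■

The two theorems meet just above every integer factor.

**Corollary 1** *For fixed $q$, a fixed integer $1\le a\le q$ and fixed $0<\varepsilon\le1/q$,*

$$M_q(a+\varepsilon,I)=\Theta\big(I^{\lceil q/a\rceil-1}\big).$$

**Proof** The upper bound is Theorem 1. Let $j=\lceil q/a\rceil-1$. For $j=0$ the lower bound is trivial. Otherwise $aj\le q-1$ and $\varepsilon j<1$, so $(a+\varepsilon)j<q$. Hence $a+\varepsilon<q$ and $\lceil q/(a+\varepsilon)\rceil-1=j$, and Theorem 2 applies. ■

More generally, the two theorems give $M_q(\alpha,I)=\Theta(I^j)$ whenever $j\ge1$ and $\lceil q/(j+1)\rceil<\alpha<q/j$. For $q=2$ this settles every $\alpha>1$: the required width is $\Theta(I)$ for $\alpha<2$, and it is $1$ for $\alpha\ge2$. Table 1 shows the ranges settled for $q=6$.

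| Factor | $1<\alpha<6/5$ | $2<\alpha<3$ | $3<\alpha<6$ | $\alpha\ge6$ |
|---|---|---|---|---|
| $M_6(\alpha,I)$ | $\Theta(I^5)$ | $\Theta(I^2)$ | $\Theta(I)$ | $1$ |

Table 1: Width required with six costs

Theorem 2 bounds a linear function of the label, so it also applies to convex combinations of labels. Together with the case $a=q$ of Theorem 1, this gives the min-max counterpart of [13, Theorem 3].

**Corollary 2** *Under min-max criteria, every network satisfies $q\,\mathcal Y_H^{\geqq}\subseteq\mathcal Y_T^{\geqq}$. For $q\ge2$ no smaller constant is valid for all networks, even if $\mathcal Y_T$ is replaced by the labels of all strategies of width at most $m(I)$, for any function $m(I)=o(I)$.*

One might suspect that this loss arises only because maximum values give full weight to very unlikely routes. However, a TAS suffers a similar loss arbitrarily close to the model of [13]. Suppose that each random hyperarc has two travel times, and that the probability of the longer one is only known to lie in $[1/2-\delta,1/2+\delta]$. A *scenario* $p$ fixes this probability separately for each hyperarc, and travel times are independent under $p$. Define the *robust label* by

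$$\lambda_k^\delta(S)=\max_p\ \mathbb E_p^S[C_k],\qquad0\le k\le q.$$

For $\delta=0$ these are expected values, and the two hulls coincide. The following result is proved in Appendix A.

**Theorem 3** *Fix $0<\delta<1/2$ and $r=q+1\ge2$. For robust labels, the least $\gamma$ such that $\gamma\,\mathcal Y_H^{\geqq}\subseteq\mathcal Y_T^{\geqq}$ in all such networks, with any horizon, is $\gamma=r$.*

The factor is $q+1$ rather than $q$ because a deadline no longer suffices to control the first criterion. In particular, a factor of $2$ is lost in the bicriterion time/cost case, where min-max criteria lose nothing.

## 4 Computational issues

For expected values, a weighted sum scalarization can be solved by a single backward pass that returns a TAS [13]. For min-max criteria, Theorem 2 shows that no method returning a TAS can guarantee a factor below $q$ against the best HAS. To see this, give each cost weight one and give travel time a sufficiently small positive weight.

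The theorem also limits approximate labelling algorithms. Whatever rule is used to round, merge or discard labels, an algorithm that guarantees a factor $\alpha<q$ must, on some networks, retain $\Omega(I^{\lceil q/\alpha\rceil-1})$ labels at one node and time. This many are needed to store a single strategy. The networks concerned are small: for fixed $q$ and $\alpha$ they have $O(I)$ reachable hyperarcs, and their costs are integers bounded by a constant.

It is useful to compare this with Theorem 6 of [13], which exhibits a supported HAS whose representation is exponential. The labels of that example do not require large strategies.

**Example 2** In the network of [13, Appendix B], $2^K$ equally likely histories lead to one binary decision. The expected-value label depends only on the number $n$ of histories that take the first option. Read a history as a $K$-digit binary number, and take the first option when this number is below $n$. For $n<2^K$, the traveller only has to remember whether the digits seen so far are below, equal to or above those of $n$. For $n=2^K$ a TAS suffices. Thus every label is attained with width at most three. □

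Under min-max criteria, when $q$ is part of the input, exponential size can be forced on every strategy that comes within a constant factor of the optimum. The proof is in Appendix B.

**Theorem 4** *For each even $q\ge2$ there is a network with $O(q^3)$ hyperarcs, horizon $O(q^2)$ and costs in $\{0,1\}$, and a HAS $S^*$, with the following property. For every $\alpha\ge1$, each strategy $S$ with $|\lambda(S)|\le\alpha|\lambda(S^*)|$ has width at least $2^{\lfloor q/(10\alpha)\rfloor}$.*

For $2\le\alpha\le q$, Theorem 1 with $a=\lfloor\alpha\rfloor-1$ and $\varepsilon=1$ gives width $2^{O((q/\alpha)\log q)}$ on this network. So the exponent is correct up to a logarithmic factor.

All these bounds count labels, or equivalently memory states. They do not exclude short descriptions of another kind, such as the counting rule in Lemma 1.

## 5 Final remarks

We studied the limits of the equivalence between time-adaptive and history-adaptive route choice proved in [13]. For travel time and $q$ nonnegative costs, we obtained the following results.

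- Under min-max criteria, a factor $a+\varepsilon$ requires worst-case width $\Theta(I^{\lceil q/a\rceil-1})$, for fixed $q$, integer $1\le a\le q$ and $0<\varepsilon\le1/q$.
- Under the same criteria, time-adaptive strategies lose a worst-case factor of exactly $q$, and neither convex combinations nor sublinear width reduce it.
- When $q$ grows, any constant factor can require width exponential in $q$, on min-max instances of size polynomial in $q$.
- For largest expected values with imprecision $0<\delta<1/2$, time-adaptive strategies lose a worst-case factor of exactly $q+1$.

Our bounds do not meet for every real factor. The threshold above which width $O(I^{j-1})$ suffices lies between $q/j$ and $\lceil q/j\rceil$, for $1\le j\le q$, so we determine it only when $j$ divides $q$. The first open case is $q=3$ with $3/2\le\alpha\le2$, where the required width lies between the orders $I$ and $I^2$. Theorem 3 concerns width one only, and we do not establish the corresponding trade-off for robust labels.

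## Appendix A: imprecise probabilities

We prove Theorem 3 in two parts. The first is robust dynamic programming [8] applied to a weighted sum.

**Lemma 3** *For each HAS $S$ there is a TAS $S'$ with $\lambda^\delta(S')\le r\lambda^\delta(S)$.*

**Proof** Put $b=\lambda^\delta(S)$, and note that $b_0>0$. Delete the hyperarcs that have a positive cost $k$ with $b_k=0$. Every route of $S$ has positive probability, so $S$ uses none of them. Let $w_k=1/b_k$ if $b_k>0$, and $w_k=0$ otherwise. Define $V(d_t)=w_0t$, and at other nodes

$$V(v)=\min_e\Big[\sum_{k\ge1}w_kc^k(e)+\max_{p_e}\sum_{v'\in A(e)}p_e(v')V(v')\Big].$$

Here $e$ leaves $v$, the distribution $p_e$ ranges over those allowed for $e$, and an empty minimum is $\infty$.

The minimizing hyperarcs define a TAS $S'$. One maximizing distribution for each hyperarc defines a scenario $p^*$. By backward induction, for every scenario $p$,

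$$\mathbb E_p^{S'}[w^TC]\le V(o_0)\le\mathbb E_{p^*}^{S}[w^TC]\le w^Tb\le r.$$

All terms of $w^TC$ are nonnegative, so $\mathbb E_p^{S'}[C_k]\le rb_k$ whenever $b_k>0$. If $b_k=0$, then $S'$ incurs no cost $k$. ■

For the converse we use the block structure of Section 3, with $r$ letters $0,\dots,q$ and one hit per block. Thus there are blocks $s=rL,\dots,1$, and block $s$ has a corridor for each $y\in\{0,\dots,L\}^r$ with $y_0+\dots+y_q\ge s$. Two changes are needed. A small bias must be able to decide which letter is hit, and travel time must be charged in a way that rarely shows on the clock.

A *coin* is an arc with travel time $1$ or $2$; it is *slow* in the second case. Put $p_k=1/2+\delta-2\delta k/q$ for $0\le k\le q$. If $X$ out of $n$ coins are slow, we say that letter $k$ is hit when $p_k$ is nearest to $X/n$, breaking ties by the smallest index.

Fix $L$ and $0<\eta<1$, and choose the remaining parameters in this order.

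1. Choose $n$ so that, for every $k$, letter $k$ is hit with probability at least $1-\eta$ when each coin is slow with probability $p_k$. This is possible by the law of large numbers.
2. Choose $n'$ so that $\pi=p_0^{n'}$ satisfies $rL\pi\le\eta$. Put $P=2n+2n'+3$ and $T=rLP$.
3. Choose an integer $\Delta$ so that $\Lambda=\pi\Delta\ge2T$.

The blocks are scheduled to start at times $0,P,2P,\dots$ Measuring elapsed time from the scheduled start, a corridor with prices $y$ consists of the following arcs.

- First come $n$ coins. The elapsed time $n+X$ determines the letter $k$ that is hit.
- A deterministic arc follows. If $k\ge1$, it adds $\Lambda y_k$ to cost $k$ and brings the elapsed time to $2n+1$. If $k=0$, it brings the elapsed time to $2n+2$.
- Then come $n'$ coins. The elapsed time is now $P-1$ exactly when letter $0$ was hit and all these $n'$ coins were slow.
- A last deterministic arc brings the elapsed time to $P+y_0\Delta$ in that case, and to $P$ otherwise. We call the term $y_0\Delta$ a *delay*.

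A positive delay moves the clock beyond $T$. From then on, every arc has travel time $1$ and no cost. Each path has at most $T$ arcs, so the horizon $[0,2T+L\Delta]$ suffices.

**Proof of Theorem 3** Lemma 3 gives $r\,\mathcal Y_H^{\geqq}\subseteq\mathcal Y_T^{\geqq}$. For the converse we use the network just defined.

Let $S^*$ choose $y_k=\max\{0,L-n_k\}$ while it is on schedule, where $n_k$ counts the earlier hits of $k$. This corridor exists, as in Lemma 1. After a positive delay, $S^*$ continues arbitrarily. On every route, the prices $y_k$ at the on-schedule hits of $k$ add up to at most $L(L+1)/2$. Hence each cost is at most $\Lambda L(L+1)/2$.

In any scenario, given the history up to a hit of letter $0$, the next $n'$ coins are all slow with probability at most $\pi$. So the expected delay is also at most $\Lambda L(L+1)/2$. Travel time exceeds the delay by at most $2T\le\Lambda$. Thus

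$$\sum_{k=0}^q\lambda_k^\delta(S^*)\le\Lambda\Big(1+\frac{rL(L+1)}2\Big). \tag{2}$$

Now let $S$ be a TAS, and let $y^s$ be its choice on entering block $s$ on schedule. For criterion $k$, use the scenario in which every coin is slow with probability $p_k$. Each block is entered on schedule with probability at least $1-rL\pi\ge1-\eta$. Given this, letter $k$ is hit with probability at least $1-\eta$. If $k\ge1$, the hit adds $\Lambda y_k^s$ to cost $k$. If $k=0$, it causes an expected delay of $\pi\Delta y_0^s=\Lambda y_0^s$. Therefore

$$\sum_{k=0}^q\lambda_k^\delta(S)\ge(1-\eta)^2\Lambda\sum_{s=1}^{rL}\sum_{k=0}^q y_k^s\ge(1-\eta)^2\Lambda\,\frac{r^2L^2}2. \tag{3}$$

Bound (3) extends to all of $\mathcal Y_T^{\geqq}$. The ratio of the right-hand sides of (3) and (2) tends to $r$ as $L\to\infty$ and $\eta\to0$. So no $\gamma<r$ is valid for all networks. ■

## Appendix B: size of strategies with many criteria

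The network $\mathcal D(q,L,K)$ has exponentially many corridors as a function of $q$. To prove Theorem 4, we let the traveller decide about one cost at a time.

Let $q=2h$. The journey has $h$ rounds. In each round the traveller passes the costs $1,\dots,q$ in order, and may skip at most $h$ of them. A cost that is not skipped is *exposed*, and a coin decides whether it is hit. A hit adds one to that cost and ends the round.

Formally, there are nodes $v(\ell,k,x)$ for $1\le\ell\le h$, $1\le k\le q+1$ and $0\le x\le h$, where $x$ counts the skips. Such a node is scheduled at time $(\ell-1)(3q+1)+3(k-1)$. Round $\ell$ starts at $v(\ell,1,0)$. The destination is scheduled at time $h(3q+1)$ and serves as the start of round $h+1$. The arcs are as follows.

- For $k\le q$ and $x<h$, a skip arc leads from $v(\ell,k,x)$ to $v(\ell,k+1,x+1)$.
- For $k\le q$, a coin leads from $v(\ell,k,x)$ to an auxiliary node of its own. After a fast coin, the only open arc leads to $v(\ell,k+1,x)$. After a slow coin, the only open arc leads to the start of the next round and adds one to cost $k$.
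- An arc leads from $v(\ell,q+1,x)$ to the start of the next round.

All arcs other than coins have the deterministic travel time that meets the schedule, and arcs are closed at all other times. There are $O(q^3)$ hyperarcs.

**Proof of Theorem 4** Let $S^*$ skip exactly the costs that were hit in earlier rounds. There are fewer than $h$ of these, so the strategy is feasible. No cost is hit twice, so $|\lambda(S^*)|\le2h$.

Put $j=\lfloor h/(5\alpha)\rfloor=\lfloor q/(10\alpha)\rfloor$. For $j=0$ there is nothing to prove. Let $j\ge1$, and suppose that $S$ has width at most $2^j$.

Consider any copy at the start of a round. If all coins in the round are fast, then $S$ exposes at least $h$ distinct costs. Each of them can be hit, by making its coin the first slow one. So, starting from such a copy $\sigma$, the next $j$ rounds can produce at least $h^j$ distinct words of $j$ hits, provided that $j$ rounds remain.

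Each word determines the copy reached after these rounds. At least $(h/2)^j$ of the words therefore lead to the same copy $\sigma'$. Words of length $j$ over $n$ letters number $n^j$, so these words use at least $h/2$ distinct letters. Hence at least $h/2$ of the costs can be hit on the way from $\sigma$ to $\sigma'$.

Start at the initial copy and apply this argument $\lfloor h/j\rfloor$ times in succession. For each cost $k$, concatenate paths between the selected copies, choosing a path that hits $k$ wherever one exists. Summing over $k$ gives

$$|\lambda(S)|\ge\Big\lfloor\frac hj\Big\rfloor\frac h2>(5\alpha-1)\frac h2\ge2\alpha h\ge\alpha\,|\lambda(S^*)|.$$

Thus every strategy with $|\lambda(S)|\le\alpha|\lambda(S^*)|$ has width greater than $2^j$. ■
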